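\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\DLD}{\mathcal{D}_{\textnormal{LD}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^\top}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator*{\minimise}{minimise}

\title{Near-Optimal Splittings via the Bregman Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
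\maketitle

\begin{abstract}
\noindent
We consider preconditioners $Q(I+X)Q\T$ for an arbitrary symmetric positive definite matrix of order $n$, where $Q$ is triangular with a prescribed sparsity pattern and $X$ has low rank. The aim is to minimise the Bregman log determinant divergence over $Q$ and $X$ jointly. For every pattern with at most $s$ entries per column, we give a polynomial-time algorithm that competes with the best pair for which $X$ has rank $r$ and the eigenvalues of $I+X$ lie in $[\Gamma^{-1},\Gamma]$. With $\rho=r\log(n\Gamma)$, it uses rank $O(s\rho/\eps^5)$ and attains the optimal divergence up to a factor $1+\eps$ and an additive term $\eps\rho$. The correction may be indefinite, and no incoherence or conditioning of the input is assumed. For semidefinite corrections, rank $O(\eps^{-3}r\log\Gamma)$ suffices for all patterns. We also prove that the factor $\log\Gamma$ is optimal unless $\mathrm{P}=\mathrm{NP}$, and that without a bound on $\Gamma$ the rank cannot be approximated within $n^{1-\alpha}$ for any $\alpha>0$.
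\end{abstract}

\section{Introduction}

Let $S\in\mathbb{R}^{n\times n}$ be symmetric positive definite. A common way to precondition the system $Sx=b$ is to combine a sparse triangular factor $Q$ with a symmetric matrix $X$ of low rank:
\begin{equation}\label{eq:P}
P=Q(I+X)Q\T .
\end{equation}
Bock and Andersen \cite{BA1} measure the quality of $P$ by the Bregman log determinant divergence
\[
\DLD(P,S)=\tr(PS^{-1})-\log\det(PS^{-1})-n,
\]
and in \cite{BA1,BA2} they determine the best $X$ for a given $Q$. This presupposes that one knows how to split $S$ into a factorisable part and a remainder. In \cite[Section 3.1]{BA1} they pose the problem of optimising over the splitting as well, and discuss heuristics for it.

We study this problem when the factorisable matrices are those with a sparse Cholesky factor. Let $\cQ$ be the set of lower triangular matrices with positive diagonal and a prescribed sparsity pattern. Given $r\ge1$ and $\Gamma\ge3$, the problem is
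\begin{subequations}\label{eq:split}
\begin{align}
\minimise_{Q\in\cQ,\;X=X\T}\quad&\DLD\big(Q(I+X)Q\T,S\big)\\
\textnormal{s.t.}\quad&\rank(X)\le r,\\
&\Gamma^{-1}I\preceq I+X\preceq\Gamma I.\label{eq:Gamma}
\end{align}
\end{subequations}
Diagonal, block diagonal, banded and incomplete Cholesky patterns are all included. Replacing $S$ by $S^{-1}$ covers factorised sparse approximate inverses. The constraint \eqref{eq:Gamma} limits how far the correction may move an eigenvalue, and our bounds depend on it only through $\log\Gamma$. In general, the matrices $QQ\T$ do not form a convex set.

Our contribution is an approximation algorithm for \eqref{eq:split} that works for every $S$ and every pattern, together with a matching hardness result. Section \ref{sec:separate} recalls how $Q$ and $X$ are fitted separately, and shows that fitting one after the other can fail badly. Section \ref{sec:main} proves that a nearly optimal divergence can be reached in polynomial time if the rank is increased by a factor of order $s\log(n\Gamma)$, where $s$ is the number of entries per column (Theorem \ref{thm:main}). For semidefinite corrections, a factor of order $\log\Gamma$ is enough (Theorem \ref{thm:psd}). Section \ref{sec:hard} shows that the logarithm cannot be avoided, even when $s$ is constant and $S$ has condition number at most two (Theorem \ref{thm:hard}). Section \ref{sec:summary} discusses what remains open.

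\subsection{Related Work}

For $X=0$, the best $Q\in\cQ$ can be found one column at a time. This is Kaporin's optimality property \cite{Kaporin} of the factorised sparse approximate inverse \cite{KY}. In statistics it appears as the Kullback--Leibler optimality of the Vecchia approximation \cite{SKO}. Such factors are combined with a partial Cholesky factorisation in \cite{AFN}. Kaminetz and Webber \cite{KW} show that the combination is itself a Vecchia approximation with an enlarged pattern. It is therefore optimal for that pattern once the pivots are fixed, but this gives no comparison with a general low-rank term.

Joint optimisation has mostly been studied for diagonal matrices or matrix algebras, for instance in factor analysis \cite{KM} and in optimal rank preconditioning \cite{TDT}. Tun\c{c}el, Vavasis and Xu \cite{TVX} prove that exact decomposition into a diagonal and a semidefinite matrix of minimum rank is NP-hard, and that it is solvable in polynomial time for constant rank. Chandrasekaran, Parrilo and Willsky \cite{CPW} recover a sparse minus low-rank matrix by convex optimisation under identifiability assumptions. Near-optimal preconditioners in a convex cone, without a rank constraint, are computed in \cite{JLMSST}. We know of no earlier worst-case guarantee for \eqref{eq:split} with a general pattern and an indefinite correction.

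Several of our tools are borrowed. Choosing a column with probability proportional to its error is adaptive sampling \cite{DRVW}. Rescaling the space and measuring progress by the volume of an unknown solution goes back to the rescaled perceptron \cite{DV}. The regularised log determinant is a familiar substitute for the rank \cite{FHB}. What makes these ideas applicable here is a decomposition of the unknown optimal factor (Lemma \ref{lem:structure}).

\subsection{Notation \& Preliminaries}

All matrices are real. We write $\sigma_1(E)\ge\dots\ge\sigma_n(E)$ for singular values, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The coordinate vectors are $e_j$, and projectors are always orthogonal. Constants in $O(\cdot)$ are absolute. Algorithms use exact arithmetic, and an SVD is charged $O(n^3)$ operations.

\begin{definition}
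A \emph{pattern} consists of sets $\mathcal I_j\subseteq\{j,\dots,n\}$ with $j\in\mathcal I_j$. We put $s=\max_j|\mathcal I_j|$ and $\cU_j=\spn\{e_i:i\in\mathcal I_j\}$. The set $\cQ$ consists of all $Q$ with $Qe_j\in\cU_j$ and $Q_{jj}>0$ for every $j$.
\end{definition}

Throughout, $M$ is the inverse of the lower triangular Cholesky factor of $S$, and
\[
\beta=r\log\Gamma,\qquad\rho=r\log(n\Gamma),\qquad\text{so that}\quad 1\le r\le\beta\le\rho .
\]
For a nonsingular matrix $E$, define
\[
\cL(E)=\sum_{i=1}^nf(\sigma_i(E)),\qquad f(\sigma)=\sigma^2-1-2\log\sigma\ge(\sigma-1)^2 .
\]
The function $f$ is convex and has its minimum at $1$. We have $\DLD(BB\T,S)=\cL(MB)$ for every nonsingular $B$. If $C$ is lower triangular with positive diagonal, then
\begin{equation}\label{eq:tri}
\cL(C)=\sum_{j=1}^n\big(\|Ce_j\|^2-1-2\log C_{jj}\big)\ge\|C-I\|_F^2 .
\end{equation}

\section{Properties of the Separate Fits}\label{sec:separate}

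In this section, we record how each half of \eqref{eq:P} is fitted on its own, and then examine an example. The first lemma is the known optimal factor \cite{Kaporin,SKO} in geometric form.

\begin{lemma}\label{lem:fit}
Let $N$ be lower triangular with positive diagonal. Let $p_j$ be the projection of $e_j$ onto $N\cU_j$, and put $b_j=-\log\|p_j\|^2\ge0$. The minimum of $\cL(NQ)$ over $Q\in\cQ$ is $\sum_jb_j$, and it is attained when $NQe_j=p_j/\|p_j\|$ for all $j$.
\end{lemma}
\begin{proof}
Since $N_{jj}>0$, we have $p_j\ne0$. For $y\in N\cU_j$ with $e_j\T y>0$, we have $e_j\T y=p_j\T y\le\|p_j\|\|y\|$. Hence
\[
\|y\|^2-1-2\log e_j\T y\ge f(\|y\|)+b_j\ge b_j,
\]
with equality for $y=p_j/\|p_j\|$. Now use \eqref{eq:tri}.
\end{proof}

For fixed $Q$, let $\sigma_i$ and $v_i$ be the singular values and right singular vectors of $MQ$. For any index set $\mathcal J$,
\begin{equation}\label{eq:trunc}
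X=\sum_{i\in\mathcal J}(\sigma_i^{-2}-1)v_iv_i\T
\qquad\text{gives}\qquad
\DLD\big(Q(I+X)Q\T,S\big)=\sum_{i\notin\mathcal J}f(\sigma_i),
\end{equation}
and $I+X$ is positive definite. Taking for $\mathcal J$ the $k$ indices with the largest $f(\sigma_i)$ yields the \emph{Bregman truncation} of rank $k$ \cite{BA2}.

\begin{lemma}\label{lem:round}
If $Q\in\cQ$ and $\rank(MQ-E)\le k$, then the Bregman truncation of rank $2k$ has divergence at most $\cL(E)$.
\end{lemma}
\begin{proof}
Let $\mathcal J$ consist of the first $k$ and the last $k$ indices. For $i\notin\mathcal J$, Weyl's inequalities give $\sigma_{i+k}(E)\le\sigma_i\le\sigma_{i-k}(E)$. Bound $f(\sigma_i)$ by $f(\sigma_{i-k}(E))$ if $\sigma_i\ge1$, and by $f(\sigma_{i+k}(E))$ otherwise. No singular value of $E$ is used twice.
\end{proof}

It is natural to compute $Q$ by Lemma \ref{lem:fit} and then correct it by \eqref{eq:trunc}. To see what can go wrong, take the bidiagonal pattern and
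\[
S^{-1}=I+\one\one\T,
\]
where $\one$ is the vector of ones. The pair $Q=I$, $X=-\one\one\T/(n+1)$ has divergence zero, with $r=1$ and $\Gamma=n+1$. Lemma \ref{lem:fit} instead gives $Qe_j=\sqrt{2/3}\,(e_j-\frac12e_{j+1})$ for $j<n$. The leading block of order $n-1$ of $Q\T S^{-1}Q$ is then a rank one matrix plus a tridiagonal matrix with eigenvalues
\[
\tfrac56-\tfrac23\cos(i\pi/n),\qquad i=1,\dots,n-1 .
\]
By interlacing, any correction of rank at most $n/4$ leaves at least $n/4-2$ eigenvalues of $S^{-1}P$ in $(0,5/6]$. The divergence therefore remains of order $n$. The factor has been used to imitate the low-rank term, and no low-rank correction can undo this afterwards.

\section{Splittings via Randomised Pivoting}\label{sec:main}

We now turn to the joint problem. We first state the results. Section \ref{sec:structure} describes the structure of an optimal splitting. Sections \ref{sec:large} and \ref{sec:small} give one algorithm for large and one for small optimal values, and Section \ref{sec:proofs} combines them. Section \ref{sec:pcg} contains the consequences for iterative methods.

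\begin{theorem}\label{thm:main}
Let $D_\star$ be the optimal value of \eqref{eq:split}, and let $0<\eps\le\frac12$. There is a randomised algorithm which, in $O(n^4)$ operations, returns $Q\in\cQ$ and a symmetric $X$ with $I+X\succ0$ and
\[
\rank(X)=O\big(\eps^{-5}\,s\,r\log(n\Gamma)\big),
\]
such that, with probability at least $3/4$,
\[
\DLD\big(Q(I+X)Q\T,S\big)\le(1+\eps)D_\star+\eps\,r\log(n\Gamma).
\]
\end{theorem}

\begin{theorem}\label{thm:psd}
Let $D_\star$ be the optimal value of \eqref{eq:split} under the additional constraint $X\succeq0$, and let $0<\eps\le\frac12$. There is a deterministic polynomial-time algorithm which returns $Q\in\cQ$ and $X\succeq0$ with
\[
\rank(X)=O\big(\eps^{-3}\,r\log\Gamma\big),\qquad
\DLD\big(Q(I+X)Q\T,S\big)\le(1+\eps)D_\star+\eps\,r\log\Gamma .
\]
\end{theorem}

In both theorems, $Q$ respects the pattern exactly, while the constraints on $X$ in \eqref{eq:split} define the benchmark and are not imposed on the output. The probability in Theorem \ref{thm:main} can be amplified by keeping the best of several runs. Taking $\eps\le\delta/\rho$ reduces the additive term to any $\delta>0$, with a rank polynomial in $s$, $\rho$ and $1/\delta$.

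\subsection{Structure of an Optimal Splitting}\label{sec:structure}

Fix a minimiser $(Q_\star,X_\star)$ for either theorem. One exists because the sublevel sets are compact. Let $L_\star$ be the Cholesky factor of $Q_\star(I+X_\star)Q_\star\T$. Then
\begin{equation}\label{eq:norm}
\cL(ML_\star)=D_\star,\qquad\|ML_\star\|_F^2=n,
\end{equation}
where the second identity expresses optimality under scalar multiples of $Q_\star$. The matrix $K=L_\star^{-1}Q_\star$ is lower triangular with positive diagonal, and $K\T K=(I+X_\star)^{-1}$. Although $K-I$ may have full rank, the next lemma shows that $K$ is close to the identity once a low-rank term is removed.

\begin{lemma}\label{lem:structure}
We can write $K=\Theta+F$ so that the following hold.
\begin{enumerate}
\item[(i)] $\|\Theta\|\le1$, and at most $r$ singular values of $\Theta$ differ from $1$.
\item[(ii)] $\rank(F)\le r$ and $\|F\|^2\le\Gamma$. If $X_\star\succeq0$, then $F=0$.
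\item[(iii)] $\sum_j|\log K_{jj}|\le\beta/2$.
\item[(iv)] Every lower triangular $C$ with positive diagonal satisfies
\[
\sum_j\big|(C\Theta)_{jj}-C_{jj}\big|\le\beta+\sqrt{2\beta\,\cL(C)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $K$ has $r_+$ singular values above $1$ and $r_-$ below $1$, so $r_++r_-\le r$. Raise the eigenvalues of $KK\T$ that are below $1$ to $1$, and let $K_+$ be the Cholesky factor of the result. Put
\[
A=K_+^{-\top},\qquad B=K_+^{-1}K,\qquad\Theta=AB,\qquad F=(K_+-K_+^{-\top})B .
\]
Both $A$ and $B$ are contractions. They have $r_+$ and $r_-$ singular values different from $1$, respectively, so $\Theta$ is an isometry on a subspace of codimension at most $r$. This proves (i). The nonzero singular values of $K_+-K_+^{-\top}$ are $\sigma-1/\sigma$, where $\sigma$ runs through the singular values of $K$ above $1$. This proves (ii).

Moreover, $A$ and $B$ are triangular with diagonal entries in $(0,1]$. Let $u=-\log\det A$ and $v=-\log\det B$. Then $u+v=\sum_i|\log\sigma_i(K)|\le\beta/2$, and (iii) follows from $K_{jj}=B_{jj}/A_{jj}$.

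Since $1-x\le-\log x$, we have $\tr(I-A)\le u$ and $\tr(I-B)\le v$. Every contraction $Y$ satisfies $\|I-Y\|_F^2\le2\tr(I-Y)$. The identity $I-AB=(I-A)+(I-B)-(I-A)(I-B)$ therefore gives
\[
\tr(I-\Theta)\le u+v+2\sqrt{uv}\le\beta,\qquad\|I-\Theta\|_F^2\le2\beta .
\]
Finally, $C\Theta-C=(\Theta-I)+(C-I)(\Theta-I)$ and $\Theta_{jj}\le1$. The sum in (iv) is thus at most $\tr(I-\Theta)+\|C-I\|_F\|\Theta-I\|_F$, and \eqref{eq:tri} completes the proof.
\end{proof}

Both algorithms try to shrink the unknown matrix $G_0=ML_\star F$. Their progress is measured by
\[
\Phi(G)=\log\det(I+nG\T G)\ge0,
\]
which is used only in the analysis. By \eqref{eq:norm} and Lemma \ref{lem:structure}(ii),
\begin{equation}\label{eq:Phi0}
\Phi(G_0)\le r\log(1+n^2\Gamma)\le2\rho .
\end{equation}

\begin{lemma}\label{lem:potential}
Let $\Pi$ be a projector, let $0\le\alpha\le1$, and let $g$ be a column of $G$. Then
\[
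\Phi\big((I-\alpha\Pi)G\big)\le\Phi(G)-\alpha(2-\alpha)\frac{\|\Pi g\|^2}{\|g\|^2+1/n}.
\]
\end{lemma}
\begin{proof}
Let $H=G\T G+I/n$ and $Y=H^{-1/2}G\T\Pi GH^{-1/2}$, so that $0\preceq Y\prec I$. The change in $\Phi$ is $\log\det(I-\alpha(2-\alpha)Y)\le-\alpha(2-\alpha)\|Y\|$. If $g=Ge_j$, then $\|Y\|\ge\|\Pi g\|^2/H_{jj}$.
\end{proof}

\subsection{Large Divergence}\label{sec:large}

The first algorithm alternates between the fit of Lemma \ref{lem:fit} and a change of metric around a badly fitted column.

\medskip\noindent\textbf{Algorithm A.} Set $M_0=M$. For $t=0,\dots,T$:
\begin{enumerate}
\item Compute $Q_t$ and $b_1,\dots,b_n$ by Lemma \ref{lem:fit} with $N=M_t$. Stop if all $b_j$ vanish.
\item Draw $j$ with probability proportional to $b_j$. Let $\Pi_j$ be the projector onto $M_t\cU_j+\spn\{e_j\}$.
\item Set $M_{t+1}=O_t(I-\frac12\Pi_j)M_t$, where the orthogonal matrix $O_t$ makes $M_{t+1}$ lower triangular with positive diagonal.
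\end{enumerate}
Return the $Q_t$ for which $\cL(M_tQ_t)$ is smallest.

\begin{proposition}\label{prop:large}
For some $T=O(\rho/\eps^2)$, the output $Q$ of Algorithm A has the following property with probability at least $3/4$. There is a matrix $E$ with
\[
\rank(MQ-E)=O(s\rho/\eps^2),\qquad\cL(E)\le(1+4\eps)D_\star+O(s\rho/\eps^2).
\]
\end{proposition}
\begin{proof}
Fix a step $t$, and write $C=M_tL_\star$ and $G_t=CF$. A step does not increase $\|C\|_F$, and it divides $\det C$ by at most $2^{s+1}$. Hence
\begin{equation}\label{eq:growth}
\cL(C)\le D_\star+3st .
\end{equation}
Let $x_j$, $y_j$ and $g_j$ be the $j$th columns of $C\Theta$, $CK=M_tQ_\star$ and $G_t$. Then
\[
g_j=y_j-x_j,\qquad y_j\in M_t\cU_j,\qquad e_j\T y_j=C_{jj}K_{jj}.
\]
We compare $b_j$ with the quantity $a_j$ defined by
\[
\nu_j=|e_j\T x_j-C_{jj}|,\quad
\ell_j=\|x_j\|^2-1-2\log C_{jj},\quad
a_j=\ell_j+12\nu_j+2|\log K_{jj}|+\tfrac1n .
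\]
From $\|x_j\|^2\ge2\|x_j\|-1\ge2(C_{jj}-\nu_j)-1$ and $\log C_{jj}\le C_{jj}-1$ we get $\ell_j\ge-2\nu_j$. Thus $a_j\ge10\nu_j+1/n$. As $\Theta$ is a contraction, $\sum_j\ell_j\le\cL(C)$. Lemma \ref{lem:structure} now yields
\begin{equation}\label{eq:suma}
\sum_ja_j\le\cL(C)+12\sqrt{2\beta\cL(C)}+14\beta\le(1+\eps)\cL(C)+86\beta/\eps .
\end{equation}
We claim that if $a_j=(1-\theta)b_j$ with $\theta\in(0,1)$, then
\begin{equation}\label{eq:claim}
\frac{\|\Pi_jg_j\|^2}{\|g_j\|^2+1/n}\ge\frac{\theta^2}{200}.
\end{equation}
In proving this we drop the index from $x,y,g,a,b,\ell,\nu$ and $\Pi$. Note that $\Pi y=y$ and $\Pi e_j=e_j$.

\emph{Case $b\ge1$.} We have $e_j\T y\le\exp(-b/2)\|y\|$ and $a\ge\|x\|^2-1-2\log e_j\T y$. Therefore
\[
\log\|y\|^2\ge b-a+\|x\|^2-1\ge\theta+\|x\|^2-1 .
\]
This implies $\|y\|^2\ge1/3$ and $\|y\|^2\ge\exp(\theta)\|x\|^2$. Consequently, $\|\Pi g\|\ge\|y\|-\|x\|\ge\theta\|y\|/3$ and $\|g\|^2+1/n\le7\|y\|^2$, which gives \eqref{eq:claim}.

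\emph{Case $b<1$.} Now $a<1$, so $\nu<1/10$ and $\ell<1$. The latter forces $C_{jj}>\exp(-1)$. Hence $\xi=e_j\T x$ exceeds $1/4$, and $-2\log\xi\le-2\log C_{jj}+8\nu$. It follows that
\[
a\ge\|x\|^2-1-2\log\xi\ge\log(\|x\|^2/\xi^2),
\]
that is, $\xi\ge\exp(-a/2)\|x\|$. Let $w=e_j-p_j$, with $p_j$ as in Lemma \ref{lem:fit}. This vector lies in the range of $\Pi$, is orthogonal to $y$, and has $\|w\|^2=1-\exp(-b)\le b$. Furthermore,
\[
-w\T g=\xi-p_j\T x\ge\big(\exp(-a/2)-\exp(-b/2)\big)\|x\|\ge0.3\,\theta b\|x\| .
\]
Thus $\|\Pi g\|^2\ge0.09\,\theta^2b\|x\|^2$. On the other hand,
\[
\|(I-\Pi)g\|^2=\|(I-\Pi)x\|^2\le\|x\|^2-\xi^2\le b\|x\|^2,\qquad 1/n\le a\le16b\|x\|^2 .
\]
The ratio in \eqref{eq:claim} is therefore at least $0.09\,\theta^2/17.09$, and the claim is proved.

Call step $t$ successful if $(1-\eps)\sum_jb_j\le\sum_ja_j$. At an unsuccessful step, the random index $j$ satisfies $\mathbb{E}\max\{1-a_j/b_j,0\}\ge\eps$. By \eqref{eq:claim}, Jensen's inequality and Lemma \ref{lem:potential} with $\alpha=\frac12$, the conditional expectation of $\Phi(G_t)-\Phi(G_{t+1})$ is then at least $3\eps^2/800$. Since $\Phi$ never increases, \eqref{eq:Phi0} bounds the expected number of unsuccessful steps by $O(\rho/\eps^2)$. By Markov's inequality, some step $t\le T=O(\rho/\eps^2)$ is successful with probability at least $3/4$. At that step, \eqref{eq:growth} and \eqref{eq:suma} give
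\[
\cL(M_tQ_t)=\sum_jb_j\le(1+4\eps)D_\star+O(s\rho/\eps^2).
\]
Finally, each $M_t$ differs from $OM$, for some orthogonal $O$, by a matrix of rank at most $(s+1)t$. We take $E=O\T M_tQ_t$ for the returned index $t$.
\end{proof}

\subsection{Small Divergence}\label{sec:small}

The additive term in Proposition \ref{prop:large} does not tend to zero. To reduce it, we minimise a convex substitute for $\cL$ that charges little for small singular values. Put $c=-f'(1-\eps)$, so that $4\eps\le c\le6\eps$. Let $\tilde f$ agree with $f$ on $[1-\eps,\infty)$, and with the tangent of $f$ at $1-\eps$ on $[0,1-\eps]$. Define
\[
J(E)=\sum_i\tilde f(\sigma_i(E))+c\big(\|E\|_*-\tr E\big)\ge0 .
\]

\begin{lemma}\label{lem:J}
The function $J$ is convex, and its gradient is $10$-Lipschitz in the Frobenius norm. For every $E$,
\begin{equation}\label{eq:J}
\|\nabla J(E)\|_F^2\le20J(E),\qquad\|E-I\|_F^2\le J(E)/\eps .
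\end{equation}
The matrix $E_\star=ML_\star\Theta$ satisfies $J(E_\star)\le(1+c)D_\star+3c\beta$.
\end{lemma}
\begin{proof}
The even function $h(\sigma)=\tilde f(|\sigma|)+c|\sigma|$ is constant on $[-1+\eps,1-\eps]$. It is convex, and $h'$ is $10$-Lipschitz because $f''\le10$ on $[\frac12,\infty)$. We have
\[
J(E)=\tfrac12\tr h\left(\begin{bmatrix}0&E\\E\T&0\end{bmatrix}\right)-c\tr E .
\]
The trace of a convex function of a symmetric matrix is convex, and a scalar function keeps its Lipschitz constant when applied to symmetric matrices in the Frobenius norm. This gives the first statement. If $E=U\Sigma V\T$ is an SVD, the gradient is $Uh'(\Sigma)V\T-cI$. The first inequality in \eqref{eq:J} follows from
\[
0\le J\big(E-\nabla J(E)/10\big)\le J(E)-\|\nabla J(E)\|_F^2/20 .
\]
For the second, note that $\tilde f(\sigma)\ge\eps(1-\sigma)$ on $[0,1-\eps]$, so $\tilde f(\sigma)\ge\eps(\sigma-1)^2$ for all $\sigma\ge0$. Then use
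\[
\|E-I\|_F^2=\sum_i(\sigma_i(E)-1)^2+2\big(\|E\|_*-\tr E\big).
\]

Let $C=ML_\star$. By Lemma \ref{lem:structure}(i), $\sigma_i(E_\star)\le\sigma_i(C)$ for all $i$, and $\sigma_i(E_\star)\ge\sigma_{i+r}(C)$ for $i\le n-r$. We match singular values as in Lemma \ref{lem:round}. At most $r$ remain unmatched, and these lie in $[0,1]$, where $\tilde f\le c$. Hence $\sum_i\tilde f(\sigma_i(E_\star))\le D_\star+cr$. Also,
\[
\|E_\star\|_*-\tr C\le\tfrac12\big(\|C\|_F^2+n\big)-\tr C=\tfrac12\|C-I\|_F^2\le\tfrac12D_\star .
\]
By Lemma \ref{lem:structure}(iv), $\tr C-\tr E_\star\le2\beta+\frac12D_\star$. Together with $r\le\beta$, these estimates give the bound on $J(E_\star)$.
\end{proof}

The second algorithm performs gradient descent on $J$ over the matrices whose $j$th column lies in $M\cU_j+\cZ$. The subspace $\cZ$ is shared by all columns and grows at each step.

\medskip\noindent\textbf{Algorithm B.} Set $E=0$ and $\cZ=\{0\}$. Repeat $T$ times:
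\begin{enumerate}
\item Write $\nabla J(E)=A+W$, where $Ae_j\in M\cU_j+\cZ$ and $w_j=We_j$ is orthogonal to $M\cU_j+\cZ$.
\item Replace $E$ by $E-A/10$.
\item If $W\ne0$, draw $j$ with probability $\|w_j\|^2/\|W\|_F^2$, and replace $\cZ$ by $\cZ+M\cU_j+\spn\{w_j\}$.
\end{enumerate}

\begin{proposition}\label{prop:small}
For some $T=O(\rho/\eps^3)$, the final iterate of Algorithm B satisfies
\[
J(E)\le(1+O(\eps))D_\star+O(\eps\beta)
\]
with probability at least $3/4$. If $X_\star\succeq0$, this holds with certainty when step 3 is omitted.
\end{proposition}
\begin{proof}
Each iteration lowers $J(E)$ by at least $\|A\|_F^2/20$. By Lemma \ref{lem:J}, it suffices to bound the number of iterations that begin with
\[
J:=J(E)>\max\{(1+\eps)J(E_\star),\,\eps\}.
\]
At the start of such an iteration, put $\Delta=E-E_\star$, with columns $\delta_j$. Convexity and \eqref{eq:J} give
\[
\langle A+W,\Delta\rangle\ge J-J(E_\star)\ge\eps J/2,\qquad\|\Delta\|_F^2+1\le5J/\eps,
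\]
where $\langle\cdot,\cdot\rangle$ is the trace inner product. There are two possibilities.

Suppose first that $\langle A,\Delta\rangle\ge\eps J/4$. Then $\|A\|_F^2\ge\eps^3J/80$, so $J$ is multiplied by at most $1-\eps^3/1600$. Since $J(0)\le6\eps n$, this happens $O(\eps^{-3}\log(6n))$ times.

Suppose instead that $\langle W,\Delta\rangle\ge\eps J/4$. Let $G$ be the result of projecting the columns of $G_0=MQ_\star-E_\star$ onto $\cZ^\perp$, and let $g_j=Ge_j$. Let $\Pi_j$ be the projector onto the enlarged subspace when $j$ is drawn, so that $G$ becomes $(I-\Pi_j)G$. The vectors $g_j$ and $\delta_j$ differ by an element of $M\cU_j+\cZ$. Hence $w_j\T g_j=w_j\T\delta_j$ and $(I-\Pi_j)g_j=(I-\Pi_j)\delta_j$. With $\pi_j=(w_j\T\delta_j)^2/\|w_j\|^2$, it follows that
\[
\|\Pi_jg_j\|^2\ge\pi_j,\qquad\|(I-\Pi_j)g_j\|^2\le\|\delta_j\|^2-\pi_j .
\]
By Lemma \ref{lem:potential} with $\alpha=1$, the potential $\Phi(G)$ falls by at least $\pi_j/(\|\delta_j\|^2+1/n)$. By the Cauchy--Schwarz inequality, its expected decrease is at least
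\[
\frac1{\|W\|_F^2}\sum_j\frac{(w_j\T\delta_j)^2}{\|\delta_j\|^2+1/n}
\ge\frac{\langle W,\Delta\rangle^2}{\|W\|_F^2\,(\|\Delta\|_F^2+1)}
\ge\frac{\eps^2J^2/16}{20J\cdot5J/\eps}=\frac{\eps^3}{1600}.
\]
As $\Phi(G)$ never increases, \eqref{eq:Phi0} shows that the expected number of these iterations is $O(\rho/\eps^3)$. Markov's inequality proves the first statement.

If $X_\star\succeq0$, then $F=0$ and $E_\star=MQ_\star$. Thus $\langle W,\Delta\rangle=0$ throughout, and only the first possibility occurs.
\end{proof}

\subsection{Combining the Two Algorithms}\label{sec:proofs}

We first extract a factor from Algorithm B. Its final iterate can be written as $E=MQ+Z$, where $Qe_j\in\cU_j$ and the columns of $Z$ lie in $\cZ$. Perturb any zero diagonal entries of $Q$ so that $E$ moves by at most $\eps$ in the Frobenius norm. By Lemma \ref{lem:J}, the value $J=J(E)$ becomes at most
\[
J'=(\sqrt J+\sqrt5\,\eps)^2\le(1+\eps)J+10\eps .
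\]
Now change the signs of columns of $Q$, $Z$ and $E$ simultaneously so that $Q\in\cQ$. This preserves the singular values of $E$. Let $E'$ be obtained from $E$ by replacing each singular value below $1-\eps$ by $1$. Each of these has $\tilde f\ge\eps^2$, so
\begin{equation}\label{eq:extract}
\rank(MQ-E')\le\dim\cZ+J'/\eps^2,\qquad\cL(E')\le J' .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k$ be a sufficiently large constant multiple of $s\rho/\eps^5$. If $k\ge n$, return $Q=I$ and $X=S-I$. Otherwise run both algorithms, apply the Bregman truncation of rank $k$ to both factors, and return the better result.

If $D_\star\ge s\rho/\eps^3$, then Proposition \ref{prop:large} and Lemma \ref{lem:round} give divergence $(1+O(\eps))D_\star$. If $D_\star<s\rho/\eps^3$, then Proposition \ref{prop:small} gives $J'=O(s\rho/\eps^3)$, and $\dim\cZ=O(s\rho/\eps^3)$. By \eqref{eq:extract} and Lemma \ref{lem:round}, the divergence is then at most $(1+O(\eps))D_\star+O(\eps\beta)$. Dividing $\eps$ by a constant gives the stated bound. There are $O(\rho/\eps^3)$ iterations, each costing $O(sn^3)$ operations. The total is $O(n^4)$ because $k<n$.
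\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:psd}]
Here $K$ is a contraction, so
\[
\cL(MQ_\star)=\cL(ML_\star K)\le D_\star-2\log\det K\le D_\star+\beta .
\]
If $D_\star\ge\beta/\eps$, the factor from Lemma \ref{lem:fit} with $X=0$ is therefore good enough. Otherwise use Algorithm B without step 3, so that $E=MQ$. Let $\mathcal J$ in \eqref{eq:trunc} index the singular values below $1-\eps$. Then $X\succeq0$, its rank is at most $J'/\eps^2=O(\beta/\eps^3)$, and the divergence is at most $J'$.

We compute both candidates, discard the second if it exceeds this rank bound, return the better one, and rescale $\eps$. If the rank bound is at least $n$, we instead take for $Q$ a small multiple of $I$ and choose $X$ so that $P=S$.
\end{proof}

\subsection{Preconditioned Iterative Methods}\label{sec:pcg}

Since $\DLD(S,P)=\DLD(P^{-1},S^{-1})$, our results can be applied to $S^{-1}$. This produces a sparse approximate inverse with a low-rank correction. Kaporin \cite{Kaporin} proved that the residuals $z_t$ of the preconditioned conjugate gradient method satisfy
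\[
\|z_t\|_{P^{-1}}\le(\mathcal K^{1/t}-1)^{t/2}\|z_0\|_{P^{-1}},\qquad
\mathcal K=\frac{(\tr(P^{-1}S)/n)^n}{\det(P^{-1}S)} .
\]
The inequality $\log x\le x-1$ gives $\log\mathcal K\le\DLD(S,P)$; see also \cite{BA3}. We obtain the following.

\begin{corollary}
Let $D_\star$ be the minimum of $\DLD(S,P)$ over all $P^{-1}=Q(I+X)Q\T$ with $(Q,X)$ feasible for \eqref{eq:split}, and put $D=(1+\eps)D_\star+\eps\rho$. Theorem \ref{thm:main}, applied to $S^{-1}$, gives an operator $P^{-1}$ that can be applied in $O(ns\rho/\eps^5)$ operations. With probability at least $3/4$, it satisfies $\DLD(S,P)\le D$ and
\[
\|z_t\|_{P^{-1}}\le\big(\exp(D/t)-1\big)^{t/2}\|z_0\|_{P^{-1}},\qquad t\ge1 .
\]
\end{corollary}

\section{Hardness of Choosing a Splitting}\label{sec:hard}

One might expect the dependence on $\Gamma$ to be an artefact of the potential $\Phi$. In this section, we show that it belongs to the problem. A triangular factor with a small diagonal can carry many copies of a factor that is not triangular, and one correction of rank $r$ serves all of them. The number of copies is proportional to $\log\Gamma$.

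\begin{theorem}\label{thm:hard}
There is a constant $c_0>0$ with the following property. Let $m=m(r)\ge3$ be an integer that is polynomially bounded and computable in time polynomial in $r$. Consider rational matrices $S\succ0$ of order $n=mr$ and condition number at most $2$, and patterns with $s\le31$. It is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,\frac18]$, there are $Q\in\cQ$ and $X\succeq0$ of rank $r$ such that $I+X\preceq\delta^{-3m}I$ and $\DLD(Q(I+X)Q\T,S)\le16\delta^2n$.
\item[(b)] Whenever $Q\in\cQ$, $I+X\succ0$ and $\rank(X)\le c_0n$, we have $\DLD(Q(I+X)Q\T,S)\ge c_0n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start from formulas in which each clause has three distinct variables and each variable occurs five times. It is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates a fixed positive fraction of the clauses \cite{Feige}. We use the standard reduction to one-in-three satisfiability (cf.\ \cite{Schaefer}). Replace each clause $x\vee y\vee z$ by the three constraints
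\[
(\neg x,u_1,u_2),\qquad(y,u_2,u_3),\qquad(\neg z,u_3,u_4),
\]
where the $u_i$ are new variables and each constraint requires exactly one true literal. The three constraints can be met precisely when the clause holds. List every constraint twice. The gap is preserved up to a constant, and each variable $x$ now occurs in $d_x$ constraints, with $2\le d_x\le10$.

\emph{The matrix.} For each variable $x$, introduce $3d_x$ indices $(x,\gamma,v)$, where $\gamma$ is a constraint containing $x$ and $v\in\{0,1,*\}$ is a label. Join two distinct indices by an edge unless both have label $0$ or both have label $1$. The only independent sets of size at least $d_x$ are the set with label $0$ and the set with label $1$. Let $H_x$ be the adjacency matrix of this graph, and put
\[
S_x=(I+H_x/90)^{-1}.
\]
The eigenvalues of $S_x$ lie in $[\frac34,\frac32]$. Let $S_0$ be the direct sum of the $S_x$. Its order $r$ is nine times the number of constraints. Let $S$ be the direct sum of $m$ copies of $S_0$. We call the indices of $x$ in copy $i$ the \emph{block} $(i,x)$.

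\emph{The pattern.} Each column contains its diagonal entry. A column in copy $i<m$ also contains the following \emph{forward} entries in copy $i+1$.
\begin{itemize}
\item A column $(x,\gamma,v)$ with $v\in\{0,1\}$ is called \emph{private}. It contains all rows of the block $(i+1,x)$.
\item Each constraint $\gamma$ has three columns with label $*$. One of them contains the three rows $(x,\gamma,v)$ for which the value $v$ makes the literal of $x$ in $\gamma$ true. The other two contain the three rows for which $v$ makes it false.
\end{itemize}
Every row and every column of the pattern has at most $31$ entries.

\emph{Satisfiable instances.} Fix a satisfying assignment. Let $a$ run through the $d_x$ indices of $x$ whose label is the value of $x$. The vectors $S_x^{-1/2}e_a$ are orthonormal. Completing them to an orthonormal basis gives vectors $u_l$ with
\[
S_x=\sum_ae_ae_a\T+\sum_{l=1}^{2d_x}u_lu_l\T .
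\]
Place the $u_l$ in the private columns and the $e_a$ in the columns with label $*$. This is possible because each constraint has one true and two false literals. We obtain an $r\times r$ matrix $B$ with the forward pattern and $BB\T=S_0$.

Let $N$ have $B$ in each block of the first block subdiagonal, and zeros elsewhere. Put
\[
Q=\delta I+N,\qquad P=QQ\T+\blkdiag(S_0,0,\dots,0)=S+\delta(N+N\T)+\delta^2I .
\]
Then $\|P-S\|\le3\delta$. All eigenvalues of $S^{-1}P$ are within $4\delta\le\frac12$ of $1$, so $\DLD(P,S)\le16\delta^2n$. The matrix $X=Q^{-1}PQ^{-\top}-I$ is semidefinite of rank $r$. Since $N^m=0$, the Neumann series gives $\|Q^{-1}\|\le(1.25/\delta)^m$. Hence $\|I+X\|\le2(1.25/\delta)^{2m}\le\delta^{-3m}$, which proves (a).

\emph{Unsatisfiable instances.} Fix $Q\in\cQ$, and put $\Delta=QQ\T-S$ and $\tau=10^{-5}$. Call an entry of $\Delta$ \emph{large} if its modulus exceeds $\tau/10$, and let $\mu$ be the number of large entries. We show that $\mu=\Omega(n)$.

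Partition the columns into \emph{groups}. In each copy, the two columns for the false literals of a constraint form one group, and every other column is a group by itself. We attach vectors to the groups as follows.
\begin{itemize}
\item To a private column we attach its diagonal part and its forward part.
\item For any other group, let $Y=\sum qq\T$, summed over its columns $q$. We attach $\sqrt{Y_{aa}}\,e_a$ for each of the at most five rows $a$ in its pattern. These rows lie in different blocks.
\end{itemize}
Each attached vector is supported in one block. The principal submatrix of $QQ\T$ on a block is the sum of the outer products of the attached vectors supported there, and there are at most $70$ of these. Call an attached vector a \emph{term} if its squared norm exceeds $\tau$. Call a block or a group \emph{clean} if the principal submatrix of $\Delta$ on its rows has no large entry. All but $O(\mu)$ blocks and groups are clean.

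A clean group has no more terms than columns. Indeed, for a private column, the product of the diagonal entry and any forward entry is an entry of $\Delta$, because no other column meets both rows. If both parts were terms, one such product would exceed $\tau/\sqrt{30}$ in modulus. For any other group, every off-diagonal entry of $Y$ is likewise zero or an entry of $\Delta$. The submatrix of $Y$ on the rows of its terms is thus strictly diagonally dominant, and its order is at most $\rank(Y)$. We conclude that there are at most $n+O(\mu)$ terms in all.

Let $U$ have as columns the terms in a clean block $(i,x)$. Then $\|UU\T-S_x\|\le100\tau$, so there are at least $3d_x$ such terms. Call a clean block \emph{tight} if there are exactly $3d_x$. The block sizes add up to $n$, so all but $O(\mu)$ blocks are tight.

In a tight block, $U$ is square, and therefore
\begin{equation}\label{eq:tight}
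\|U\T S_x^{-1}U-I\|\le134\tau .
\end{equation}
At most $2d_x$ of its terms are forward parts of private columns. The others are multiples of coordinate vectors. For two of the latter, say $te_a$ and $t'e_{a'}$, \eqref{eq:tight} gives $t^2,t'^2\ge0.99$ and $|tt'(S_x^{-1})_{aa'}|<0.002$. Hence $a$ and $a'$ are distinct and not adjacent. These terms thus occupy an independent set of size at least $d_x$. It follows that they occupy exactly the rows with one label $v\in\{0,1\}$, and that all $2d_x$ private columns leading into the block have forward terms. We assign the value $v$ to $x$ in copy $i$. In blocks that are not tight, we assign an arbitrary value.

Now consider a constraint $\gamma$ in a copy $i$ with $1<i<m$. Suppose that, for each of its variables $x$, the blocks $(i,x)$ and $(i+1,x)$ are tight and all groups meeting $(i,x)$ are clean. This excludes only $O(\mu)$ pairs $(i,\gamma)$. The private columns indexed by $(i,x)$ have forward terms, so they have no diagonal terms. If $v$ is the value of $x$, the term on the row $(x,\gamma,v)$ must therefore come from one of the two groups of $\gamma$ in copy $i-1$. One of these supplies at most one term, for the true literals. The other supplies at most two, for the false literals. So $\gamma$ is satisfied.

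The $m-2$ assignments therefore violate $O(\mu)$ constraints in total. Each of them violates $\Omega(r)$ constraints, and so $\mu=\Omega(n)$.

Finally, $\Delta$ has $O(1)$ nonzero entries in each row and column. We can greedily select $\Omega(n)$ large entries whose rows and columns form a diagonal submatrix. Thus $\Delta$ has $\Omega(n)$ singular values above $\tau/10$. If $\rank(X)\le c_0n$ with $c_0$ small, the same is true of $P-S=\Delta+QXQ\T$. Then $\Omega(n)$ eigenvalues of $S^{-1}P$ are at distance at least $\tau/15$ from $1$. This proves (b), after decreasing $c_0$ if necessary.
\end{proof}

\begin{corollary}\label{cor:hard}
Suppose $\mathrm{P}\ne\mathrm{NP}$.
\begin{enumerate}
\item[(i)] There is a constant $c_1>0$ such that no polynomial-time algorithm for \eqref{eq:split} always achieves rank at most $c_1\rho$ and divergence at most $2D_\star+c_1\rho$. This remains true for the semidefinite problem of Theorem \ref{thm:psd}, and for instances with $\log\Gamma$ proportional to any $m\ge\log r$ allowed in Theorem \ref{thm:hard}.
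\item[(ii)] Let $\alpha>0$, and drop the constraint \eqref{eq:Gamma}. Even when the infimum in \eqref{eq:split} is zero, no polynomial-time algorithm always achieves rank at most $rn^{1-\alpha}$ and divergence at most $c_0n/2$.
\end{enumerate}
The same holds for randomised algorithms unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}
\begin{proof}
For (i), fix a rational $\delta\le\frac18$ with $32\delta^2\le c_0/4$, and let $\Gamma=\delta^{-3m}$. Since $m\ge\log r$, we have $n\le\Gamma$, so $\rho\le6n\log(1/\delta)$. Take $c_1=c_0/(24\log(1/\delta))$. In case (a), the algorithm would return rank at most $c_0n/4$ and divergence at most $c_0n/2$. In case (b), no such output exists. For (ii), take $m=r^{\lceil1/\alpha\rceil}$, so that $rn^{1-\alpha}\le c_0n$ for large $r$, and let $\delta\to0$ in case (a).
\end{proof}

\section{Summary \& Outlook}\label{sec:summary}

We have studied the choice of splitting posed in \cite{BA1} for matrices with a sparse triangular factor. A nearly optimal divergence can be attained in polynomial time, for any positive definite matrix and any pattern, at the price of a larger rank. For semidefinite corrections and fixed $\eps$, the rank grows by a factor of order $\log\Gamma$, and Corollary \ref{cor:hard} shows that this order is optimal. For indefinite corrections, the same conclusion holds when $s$ is bounded and $\Gamma\ge n$.

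These are results about computational complexity. Both algorithms use the Cholesky factor of $S$, so they are not yet a cheap way to set up a preconditioner, and we have not analysed rounding errors. The main practical question is whether the pivots can be chosen using only products with $S$. We also do not know whether the factor $s$ is needed for indefinite corrections, and we have not tried to optimise the powers of $\eps$. Finally, the pattern was prescribed throughout. Choosing it together with $Q$ and $X$ would require a new idea, since our pivots rely on knowing the subspace that contains each column of the optimal factor.

\begin{thebibliography}{99}

\bibitem{BA1} A.~Bock and M.~S. Andersen, \emph{Preconditioner design via the Bregman divergence}, arXiv:2304.12162, 2023.

\bibitem{BA2} A.~Bock and M.~S. Andersen, \emph{A new matrix truncation method for improving approximate factorisation preconditioners}, arXiv:2312.06417, 2023.

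\bibitem{BA3} A.~Bock and M.~S. Andersen, \emph{Connecting Kaporin's condition number and the Bregman log determinant divergence}, preprint, 2025.

\bibitem{CPW} V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky, \emph{Latent variable graphical model selection via convex optimization}, Ann. Statist., 40 (2012), pp.~1935--1967.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang, \emph{Matrix approximation and projective clustering via volume sampling}, Theory Comput., 2 (2006), pp.~225--247.

\bibitem{DV} J.~Dunagan and S.~Vempala, \emph{A simple polynomial-time rescaling algorithm for solving linear programs}, Math. Program., 114 (2008), pp.~101--114.

\bibitem{FHB} M.~Fazel, H.~Hindi, and S.~P. Boyd, \emph{Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices}, in Proc. American Control Conference, 2003.

\bibitem{Feige} U.~Feige, \emph{A threshold of $\ln n$ for approximating set cover}, J. ACM, 45 (1998), pp.~634--652.

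\bibitem{JLMSST} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian, \emph{Structured semidefinite programming for recovering structured preconditioners}, arXiv:2310.18265, 2023.

\bibitem{KW} E.~Kaminetz and R.~J. Webber, \emph{Everything is Vecchia: Unifying low-rank and sparse inverse Cholesky approximations}, arXiv:2603.05709, 2026.

\bibitem{Kaporin} I.~E. Kaporin, \emph{New convergence results and preconditioning strategies for the conjugate gradient method}, Numer. Linear Algebra Appl., 1 (1994), pp.~179--210.

\bibitem{KM} K.~Khamaru and R.~Mazumder, \emph{Computation of the maximum likelihood estimator in low-rank factor analysis}, arXiv:1801.05935, 2018.

\bibitem{KY} L.~Yu. Kolotilina and A.~Yu. Yeremin, \emph{Factorized sparse approximate inverse preconditionings I. Theory}, SIAM J. Matrix Anal. Appl., 14 (1993), pp.~45--58.

\bibitem{Schaefer} T.~J. Schaefer, \emph{The complexity of satisfiability problems}, in Proc. 10th ACM Symposium on Theory of Computing, 1978, pp.~216--226.

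\bibitem{SKO} F.~Sch\"afer, M.~Katzfuss, and H.~Owhadi, \emph{Sparse Cholesky factorization by Kullback--Leibler minimization}, SIAM J. Sci. Comput., 43 (2021), pp.~A2019--A2046.

\bibitem{TDT} F.~Tudisco, C.~Di Fiore, and E.~E. Tyrtyshnikov, \emph{Optimal rank matrix algebras preconditioners}, arXiv:1304.0563, 2013.

\bibitem{TVX} L.~Tun\c{c}el, S.~A. Vavasis, and J.~Xu, \emph{Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices}, arXiv:2209.05678, 2022.

\bibitem{AFN} S.~Zhao, T.~Xu, H.~Huang, E.~Chow, and Y.~Xi, \emph{An adaptive factorized Nystr\"om preconditioner for regularized kernel matrices}, SIAM J. Sci. Comput., 46 (2024).

\end{thebibliography}

\end{document}
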